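# Replacing an Indefinite Kernel in Logistic Regression: A Nearly Tight Sample–Regularization Trade-off for the Margin Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indefinite kernel logistic regression (IKLR) is motivated by the expectation that an indefinite kernel can do better than positive definite (PD) ones. This paper determines how large the gain can be when a known class of noise-free concepts on $N$ points must be learned under every distribution, with a kernel that is bounded by one and fixed in advance. For every $\zeta>0$ and large $N$, we construct a class that IKLR learns with a constant sample size and a constant regularization parameter. On this class, logistic regression with any PD kernel and any regularization parameter $\lambda\ge e^{-L}$, where $L\ge\ln N$, needs $\Omega(N^{-\zeta}\sqrt{N/L})$ examples to reach a small margin error. The margin error counts test points whose margin is at most a quarter of the soft training margin. Conversely, if all stationary points of IKLR learn a class at a constant regularization parameter, then an explicit PD kernel learns it from $O(\sqrt{N/L})$ examples, for $L$ between a constant multiple of $\ln N$ and $N$. When $L=N^{o(1)}$, the exponent $1/2$ is also sharp for the expected probability assigned to the wrong label. No lower bound is claimed for the plain sign error.

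## I. Introduction

Kernel methods predict by combining similarities to the training points. Their classical theory requires a PD kernel, but many natural similarities are indefinite, including Gaussian kernels of non-Euclidean metrics [4]. Such similarities can be handled in reproducing kernel Kreĭn spaces [2], [3].

Liu *et al.* [1] extended kernel logistic regression (KLR) to this setting and trained the resulting IKLR model by a concave-inexact-convex procedure (CCICP). They report gains on several benchmarks and expect a well-chosen indefinite kernel to be able to beat a PD one. We ask how far this gain can be pushed when the competitor is the *best* PD kernel.

Earlier comparisons fall into two groups. The first concerns representation. Balcan and Blum [5] showed how to learn from general similarities. Balcan, Blum and Srebro [6] proved that some classes have a good similarity but no large-margin kernel. Their similarity is built for one distribution, and the learner uses additional unlabeled data. Counting arguments show that some classes of small VC dimension have no low-dimensional or large-margin embedding [7], [8]. Such results force a PD predictor to have a large norm. They do not bound the sample size of KLR once $\lambda$ is small enough to allow that norm.

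The second group bounds the sample size through the representer theorem. Kamath, Montasser and Srebro [9] give a general bound of this kind in terms of an approximate dimension under a fixed distribution, and leave the distribution-independent counterpart open. This argument uses only the span of the kernel sections at the sample. It therefore applies to IKLR as well and cannot separate the two models.

The contributions of this paper are as follows. They concern noise-free, distribution-free learning on $N$ points with fixed kernels bounded by one.

1. We construct a class and a Gaussian kernel of a metric for which IKLR needs only constantly many examples. This holds for all stationary points, and for a bounded number of CCICP steps started at zero.
2. We prove that on this class every PD kernel needs $n\gtrsim N^{-\zeta}\sqrt{N/L}$ examples for a small margin error if $\lambda\ge e^{-L}$ and $L\ge\ln N$, even when an oracle tunes $\lambda$. This is the main result.
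3. We show that no class learned by all stationary points of IKLR at a constant $\lambda$ admits a lower bound of larger order than $\sqrt{N/L}$, for $\ln N\lesssim L\le N$.

In this range, and up to an arbitrarily small power of $N$, the worst-case price of positive definiteness for the margin error is thus
$$n^2\ln(1/\lambda)\approx N .$$

Section II reviews the model. Section III gives the example, Section IV the lower bound, and Section V the matching upper bound. Section VI concludes.

## II. Review: Indefinite Kernel Logistic Regression

Let $\mathcal X$ have $N$ points. A *kernel* is a symmetric function $K:\mathcal X\times\mathcal X\to[-1,1]$. It is called PD if its matrix is positive semi-definite. A *task* for a class $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$ consists of a concept $c\in\mathcal C$ and a distribution $D$ on $\mathcal X$. The sample $S$ consists of independent points $x_1,\dots,x_n\sim D$ with labels $y_i=c(x_i)$. Its Gram matrix is denoted by $\mathbf K$.

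For $f=\sum_i\alpha_iK(x_i,\cdot)$, the objective of [1] is
$$\frac1n\sum_{i=1}^n\ln\big(1+e^{-y_if(x_i)}\big)+\frac\lambda2\,\alpha^\top\mathbf K\alpha .$$
Let $\sigma(t)=1/(1+e^{-t})$. For any function $f$, write
$$u_i=y_if(x_i),\qquad \beta_i=\sigma(-u_i),\qquad \bar\beta=\frac1n\sum_i\beta_i,\qquad \kappa=\ln(1/\bar\beta).$$
A *stationary point* is an expansion that satisfies the first-order condition in the Kreĭn space,
$$\alpha_i=y_i\beta_i/(n\lambda),\qquad i=1,\dots,n. \tag{1}$$
One exists by Brouwer's theorem. For a PD kernel it is the unique KLR solution, denoted by $f_{S,\lambda}$.

CCICP writes $\mathbf K=\mathbf K_+-\mathbf K_-$ by adding $\tau I$ to the positive and negative spectral parts. We take $\tau=2n$, so that $2nI\preceq\mathbf K_\pm\preceq3nI$. Following the error model analysed in [1], a *CCICP sequence* has $\alpha^0=0$ and
$$\Big\|\lambda\mathbf K_+\alpha^{k+1}-\tfrac1n\mathbf K(y\odot\beta)-\lambda\mathbf K_-\alpha^k\Big\|\le\epsilon\|\alpha^k\|. \tag{2}$$
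Here $\beta$ is evaluated at $\alpha^{k+1}$, and we assume $\epsilon\le n\lambda$. No convergence statement about this sequence is used below.

We consider two test errors:
$$\mathcal E(f)=\mathbb E_{x\sim D}\,\sigma(-c(x)f(x)),\qquad \mathcal R_\eta(f)=D\{x: c(x)f(x)\le\eta\kappa\}.$$
The first is the probability that the model assigns to the wrong label. The second is the *margin error*. Its unit $\kappa$ is a soft minimum of the training margins. In particular, Markov's inequality gives
$$\tfrac1n\#\{i:u_i\le\kappa/2\}\le(1+e^{\kappa/2})\bar\beta\le2e^{-\kappa/2}. \tag{3}$$

Finally, $u_i=\ln\frac{1-\beta_i}{\beta_i}$, and $t\mapsto t\ln\frac{1-t}{t}$ is concave on $(0,1)$. Hence
$$\frac1n\sum_i\beta_iu_i\le\bar\beta\ln\frac{1-\bar\beta}{\bar\beta}\le\bar\beta\kappa\le1. \tag{4}$$

## III. A Class That IKLR Learns from Constantly Many Examples

This section first identifies the quantity that governs IKLR and then constructs the class.

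### A. Analysis of IKLR

**Definition 1.** For a kernel $K$ and a class $\mathcal C$, let
$$\gamma(K,\mathcal C)=\min_{(c,D)}\ \mathbb E_{x,z\sim D}\,[c(x)c(z)K(x,z)],$$
where $x$ and $z$ are independent.

For a PD kernel this is the squared margin. In general it is a distribution-free relative of the quantities in [3] and [5]. We use it together with the following version of the standard margin bound [10].

**Lemma 1.** Fix $B:\mathcal X\times\mathcal X\to[-1,1]$, a matrix $P\succeq0$ on $\mathcal X$ with diagonal at most $\pi$, and numbers $A,H,\kappa_0\ge0$. Let $\mathcal G_S$ consist of the functions $\sum_ia_iB(x_i,\cdot)+Pv$ with $\|a\|_1\le A$ and $v^\top Pv\le H^2$. Then
$$\mathbb E\sup_f\max\{\mathcal E(f),\mathcal R_{1/4}(f)\}\le2e^{-\kappa_0/2}+e^{-\kappa_0/4}+\frac{8\big(A\sqrt{2\ln 4n}+H\sqrt\pi\big)}{\sqrt n},$$
where $f$ ranges over the functions with $\kappa\ge\kappa_0$ and $f/\kappa\in\mathcal G_S$.

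*Proof.* We have $\mathcal E(f)\le\mathcal R_{1/4}(f)+e^{-\kappa/4}$. Let $\rho$ be the $4$-Lipschitz ramp that equals $1$ below $1/4$ and $0$ above $1/2$. For $g=f/\kappa$, the mean of $\rho(cg)$ under $D$ is at least $\mathcal R_{1/4}(f)$. By (3), its sample mean is at most $2e^{-\kappa/2}$.

To compare the two means, introduce an independent sample $S'$ and enlarge $\mathcal G_S$ to $\mathcal G_{S\cup S'}$. This class is unchanged when points are swapped between $S$ and $S'$. By symmetrization and contraction, the expected largest difference is at most eight times its Rademacher average on $n$ points. The first summand contributes at most $A\sqrt{2\ln(4n)/n}$, since it lies in the convex hull of $4n$ functions bounded by $A$. The second contributes at most $H\sqrt{\pi/n}$ by the Cauchy–Schwarz inequality. ∎

**Proposition 1.**

(a) For all $\gamma,\delta\in(0,1)$ and $k_{\max}\ge1$ there are $\lambda>0$ and $n_0$, depending only on these three numbers, with the following property. If $\gamma(K,\mathcal C)\ge\gamma$ and $n\ge n_0$, then every task satisfies
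$$\mathbb E\sup_f\max\{\mathcal E(f),\mathcal R_{1/4}(f)\}\le\delta .$$
Here $f$ ranges over all stationary points and all CCICP iterates with $1\le k\le k_{\max}$.

(b) If $\gamma(K,\mathcal C)<\lambda$, then some task satisfies $\liminf_{n}\mathbb E\sup_f\mathcal E(f)\ge1/5$, where $f$ ranges over the stationary points.

*Proof.* (a) Put $v=y\odot\beta/n$. Definition 1 gives $v^\top\mathbf Kv\ge\gamma\bar\beta^2$. At a stationary point, (1) and (4) give $v^\top\mathbf Kv\le\lambda$ and $\|\alpha\|_1\le1/\lambda$.

For CCICP, put $b_k=\sqrt{n\lambda}\,\|\alpha^k\|$. By (2), $\alpha^{k+1}$ exactly minimizes the training loss plus $\frac\lambda2\alpha^\top\mathbf K_+\alpha-h^\top\alpha$, for some $h$ with $\|h\|\le4n\lambda\|\alpha^k\|$. Comparison with $\alpha=0$ gives $b_{k+1}^2\le\ln2+4b_kb_{k+1}$. Thus $b_{k+1}\le4b_k+1$, so $b_k\le4^k/3$ and $\|\alpha^k\|_1\le4^k/\sqrt\lambda$. At the $k$th iterate, (2) and $\|v\|\le n^{-1/2}$ give
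$$v^\top\mathbf Kv\le\sqrt\lambda\,(3b_k+4b_{k-1})\le2\cdot4^k\sqrt\lambda .$$

In both cases, a sufficiently small $\lambda\le1$ forces $\kappa\ge\kappa_0:=4\ln(6/\delta)$. Now apply Lemma 1 with $B=K$, $P=0$ and $A=4^{k_{\max}}/\lambda$.

(b) Take a task that attains $\gamma=\gamma(K,\mathcal C)$, and let $\operatorname{Ent}$ be the binary entropy in nats. Any maximizer over $[0,1]^n$ of
$$\Phi(\beta)=\frac1n\sum_i\operatorname{Ent}(\beta_i)-\frac{v^\top\mathbf Kv}{2\lambda},\qquad v=y\odot\beta/n,$$
is interior, and its first-order condition is (1).

We have $\Phi(\beta)\le\operatorname{Ent}(\bar\beta)-\gamma\bar\beta^2/(2\lambda)$, while $\Phi(\frac12\mathbf 1)\to\ln2-\gamma/(8\lambda)$ almost surely. If $\bar\beta\le1/5$, then
$$\Phi(\tfrac12\mathbf 1)-\Phi(\beta)\ge\ln2-\operatorname{Ent}(1/5)-\tfrac18-o(1)>0 .$$
So the maximizer eventually has $\bar\beta>1/5$. Since $\mathcal X$ is finite, $|\mathcal E(f)-\bar\beta|\to0$ almost surely, uniformly in $f$. Fatou's lemma concludes the proof. ∎

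### B. Construction of the Class

Fix $\zeta\in(0,1/2)$ and put $\xi=\zeta/2$, $q=\lceil1/\xi\rceil$ and $r=10q+1$. For each power of two $M\le N$, draw a *group* of $M$ subsets of $\mathcal X$. Each set in this group contains each point independently with probability
$$p_M=N^{-\xi}M^{-1/2}.$$
The class $\mathcal C$ has one concept for each drawn set, equal to $+1$ exactly on that set.

Let $\Delta_M$ be the set of probability vectors on $\mathcal X$ whose entries are at most $1/M$.

**Lemma 2.** With probability tending to one as $N\to\infty$, both of the following hold.

(i) For every $U\subseteq\mathcal X$ with $|U|\le r$, the sum of $|C\cap U|$ over the drawn sets $C$ with $|C\cap U|\ge2$ is at most $q|U|$.

(ii) Let $C_1,\dots,C_M$ be a group and $p=p_M$. Let $d\ge1$ be an integer with $\varepsilon_d:=5\sqrt{d\ln N/(pM)}\le1$. Then for all $w\in\Delta_M$ and all $a_j,b_x\in\mathbb R^d$,
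$$\frac1M\sum_{j=1}^M\Big|\sum_xw_x\Big(\frac{\mathbb 1[x\in C_j]}{p}-1\Big)\mathbb 1[\langle a_j,b_x\rangle>0]\Big|\le\varepsilon_d. \tag{5}$$

*Proof.* (i) A minimal violation consists of $U$ and at most $(q+1)r$ drawn sets. These contain prescribed subsets of $U$, each of size at least two, of total size $I\ge q|U|+1$. The expected number of drawn sets that contain $i\ge2$ given points is
$$\sum_MMp_M^i\le(1+\log_2N)N^{-\xi i}.$$
For each $U$ there are boundedly many ways to prescribe the subsets, and $N^{|U|-\xi I}\le N^{-\xi}$. The expected number of minimal violations is therefore at most $(\ln N)^{O(1)}N^{-\xi}=o(1)$.

(ii) We count sign patterns, as in [7]. The left side of (5) is convex in $w$, so it suffices to take $w$ uniform on an $M$-point set. There are at most $N^M$ such sets, and $2^M$ choices of signs for the absolute values.

By Warren's theorem [11], [12], $a\ge b$ polynomials of degree at most two in $b$ real variables have at most $(16ea/b)^b$ sign patterns, zeros included. So the $M\times M$ matrix of indicators has at most $(8eM/d)^{2Md}\le N^{3Md}$ possible values.

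For each fixed choice, a violation means that a sum of independent centered variables, bounded by one and of total variance at most $pM^2$, exceeds $\varepsilon_dpM^2$. By Bernstein's inequality this has probability at most $\exp(-\varepsilon_d^2pM^2/3)\le N^{-8Md}$. The total failure probability is at most $\sum_{M,d}N^{-3Md}=o(1)$. ∎

From now on, $N$ is large and the sets satisfy (i) and (ii). For $x\ne z$, let $J(x,z)$ be the number of drawn sets that contain both points, and let $J(x,x)=0$. Property (i) gives $0\le J\le q$. Define
$$K=\frac{\mathbf 1\mathbf 1^\top+J+qr^2I}{1+qr^2}. \tag{6}$$

**Lemma 3.** The kernel (6) satisfies $\gamma(K,\mathcal C)\ge1/(10(1+qr^2))$. Moreover, $K=\exp(-\varrho^2)$ for a metric $\varrho$ on $\mathcal X$.

*Proof.* Fix a task. Let $v_x=c(x)D(x)$, and let $a$ be the mass of the positive points. Draw $x_1,\dots,x_r\sim D$, and let $\nu$ of them be positive. Then $v^\top Jv=\mathbb E\Theta$, where
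$$\Theta=\frac1{r(r-1)}\sum_{i\ne i'}y_iy_{i'}J(x_i,x_{i'}).$$

Suppose that the points are distinct and form the set $U$. A drawn set $C$ contributes $(\sum_{x_i\in C}y_i)^2-|C\cap U|$ to the sum. This equals $\nu(\nu-1)$ for the target set. It vanishes if $|C\cap U|\le1$, and it is always at least $-|C\cap U|$. By (i),
$$\Theta\ge\frac{\nu(\nu-1)}{r(r-1)}-\frac1{10}.$$

A repeated point occurs with probability at most $\binom r2\|v\|^2$, and in that case $\Theta\ge-q$. Since $(q+1)\binom r2\le qr^2$, we obtain $v^\top Jv\ge a^2-\frac1{10}-qr^2\|v\|^2$. Therefore
$$(1+qr^2)\,v^\top Kv\ge(2a-1)^2+a^2-\tfrac1{10}\ge\tfrac1{10}.$$

Finally, $K(x,x)=1$ and $(1+q)^2\le1+qr^2$. So the off-diagonal values of $\varrho=\sqrt{-\ln K}$ are positive and lie within a factor $\sqrt2$ of each other, which implies the triangle inequality. ∎

By Proposition 1(a), IKLR learns $\mathcal C$ with a sample size and a regularization parameter that do not depend on $N$.

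## IV. Lower Bound for Positive Definite Kernels

Let $G(x,z)=\langle\phi_x,\phi_z\rangle$ be any PD kernel, with $\phi_x\in\mathbb R^N$ and $\|\phi_x\|\le1$. We identify an expansion with the vector $\sum_i\alpha_i\phi_{x_i}$.

The difficulty is that $G$ can have many different scales, and $\|f_{S,\lambda}\|$ can be exponentially large in $L$. We first find a well-spread distribution on which only one scale matters. We then show that successful KLR predictors would give low-dimensional halfspaces that violate (5). Two lemmas are needed before the theorem.

### A. Analysis of the KLR Solution

**Lemma 4.** Let $f=f_{S,\lambda}$ with $\lambda\ge e^{-L}$ and $L\ge\ln4$. Then $\ln2\le\kappa\le L$ and $\|f/\kappa\|^2\le e^L$. If a vector $g$ satisfies $y_i\langle g,\phi_{x_i}\rangle\ge1$ for all $i$, then $\|f/\kappa\|\le\|g\|$.

*Proof.* By (1) and (4),
$$0\le\lambda\|f\|^2=\frac1n\sum_i\beta_iu_i\le\bar\beta\ln\frac{1-\bar\beta}{\bar\beta}\le\bar\beta\kappa .$$
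Hence $\bar\beta\le1/2$, $\kappa\ge\ln2$, and $\|f/\kappa\|^2\le1/\lambda$.

By (1), $|f(x)|\le\bar\beta/\lambda$. If $\bar\beta\le\lambda$, this gives $\bar\beta\ge\sigma(-1)>1/4$. Thus $\bar\beta\ge\min\{\lambda,1/4\}$, and $\kappa\le L$.

Lastly, (1) gives $\lambda\langle f,g\rangle\ge\bar\beta$. So $\|f\|^2\le\kappa\langle f,g\rangle\le\kappa\|f\|\|g\|$. ∎

### B. Isolating One Scale

The next lemma uses a regularized D-optimal design [13]. Its peeling step is related to outlier removal [14]. The regularization level is optimized together with the design, and this keeps the number of peeling rounds linear in $L$ and independent of the dimension.

**Lemma 5.** Let $d\ge2$, $0<\mu_0<1$ and $N\ge M(2\ln(1/\mu_0)+3)$. There are $w\in\Delta_M$ and $\mu\ge\mu_0$ such that $\Sigma_w=\sum_xw_x\phi_x\phi_x^\top$ satisfies
$$\operatorname{tr}\Sigma_w(\Sigma_w+\mu I)^{-1}\le d, \tag{7}$$
and either $\mu=\mu_0$ or
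$$\ell(x):=\phi_x^\top(\Sigma_w+\mu I)^{-1}\phi_x\ge d/2\quad\text{whenever }w_x>0. \tag{8}$$

*Proof.* The function
$$\Psi(w,\mu)=\ln\det(I+\Sigma_w/\mu)+d\ln\mu$$
is concave in $w$ and convex in $\ln\mu$. Let $Y\subseteq\mathcal X$ have at least $M$ points. By the minimax theorem, $\Psi$ has a saddle point $(w,\mu)$ over the vectors $w\in\Delta_M$ supported on $Y$ and $\mu\in[\mu_0,1]$. Its value $V(Y)$ satisfies $d\ln\mu_0\le V(Y)\le1$.

We have
$$\frac{\partial\Psi}{\partial w_x}=\ell(x),\qquad\frac{\partial\Psi}{\partial\ln\mu}=d-\sum_xw_x\ell(x),$$
and the last sum is the trace in (7). The derivative in $\ln\mu$ is positive at $\mu=1$. Hence (7) holds at the saddle point, with equality if $\mu>\mu_0$.

Suppose that the lemma fails. Then $\mu>\mu_0$, and some $x_0$ has $w_{x_0}>0$ and $\ell(x_0)<d/2$. Every $x\in Y$ with $\ell(x)\ge d/2$ must have $w_x=1/M$, since otherwise moving mass from $x_0$ to $x$ would increase $\Psi$. So there are at most $M$ such points. Delete them to obtain $Y'$.

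For every $w'\in\Delta_M$ supported on $Y'$, concavity gives
$$\Psi(w',\mu)\le\Psi(w,\mu)+\sum_x(w'_x-w_x)\ell(x)\le V(Y)-d/2 .$$
Thus $V(Y')\le V(Y)-d/2$ whenever $|Y'|\ge M$.

Start from $Y=\mathcal X$ and repeat this step $\lfloor2\ln(1/\mu_0)\rfloor+2$ times. At least $M$ points remain, but the value is now less than $1-d/2+d\ln\mu_0\le d\ln\mu_0$. This is a contradiction. ∎

### C. The Lower Bound

We use three published facts.

- **Grothendieck's inequality** [15]. For a real matrix $E$ and unit vectors $\Xi_x$ in a Euclidean space,
$$\sum_j\Big\|\sum_xE_{jx}\Xi_x\Big\|\le2\max_{t_x=\pm1}\sum_j\Big|\sum_xE_{jx}t_x\Big|.$$
- **Restricted invertibility** [16, Theorem 2]. Let $0<\theta<1$. An $m\times m$ orthogonal projection of rank $m'$ has a principal submatrix of order at least $\lfloor\theta^2m'\rfloor$ whose least eigenvalue is at least $(1-\theta)^2m'/m$.
- **The VC inequality** [17]. Take $m'$ independent points and a family of sets of VC dimension at most $h$. With probability at least $1-4(2m'+1)^he^{-\delta^2m'/8}$, the frequency of every set is within $\delta$ of its probability.

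**Theorem 1.** Fix $\zeta\in(0,1/2)$. Let $N$ be sufficiently large in terms of $\zeta$, and let $\mathcal C$ be the class of Section III. Let $L\ge\ln N$, $0<\eta\le1$ and
$$1\le n\le\eta^2N^{-\zeta}\sqrt{N/L}. \tag{9}$$
Then for every PD kernel $G$ bounded by one there is a task with
$$\mathbb E_S\min_{\lambda\ge e^{-L}}\mathcal R_\eta(f_{S,\lambda})\ge0.4 .$$
In particular, if $n\le N^{1/2-\zeta}L^{-5/2}$, there is a task with $\mathbb E_S\inf_{\lambda\ge e^{-L}}\mathcal E(f_{S,\lambda})>0.1$.

*Proof.* The last claim follows from the first with $\eta=1/L$, because $\kappa\le L$ and $0.4\,\sigma(-1)>0.1$.

Suppose that the first claim fails. Then:

> $(\ast)$ For every task there are a sample of size $n$ from its support and a value $\lambda\ge e^{-L}$ with $\mathcal R_\eta(f_{S,\lambda})<0.4$.

Below, all $o(1)$ terms are uniform in $G,L,\eta,n$, and all $O(\cdot)$ constants are absolute.

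*Step 1: the hard distributions.* Let $M$ be the power of two in $(N/16L,\,N/8L]$. It exists because (9) implies $N/L\ge N^{2\zeta}$. Let $C_1,\dots,C_M$ be the corresponding group, with concepts $c_j$ and density $p$. Put
$$m=\lceil n\ln^2N\rceil,\qquad d=\lceil n\ln^3N\rceil,\qquad d'=\lceil n\eta^{-2}\ln N\rceil .$$
Since $pM\ge\frac14N^{-\zeta/2}\sqrt{N/L}$, condition (9) gives
$$\varepsilon_{2d+d'}=o(1),\qquad\text{and hence}\qquad \varepsilon_1=o(d^{-1/2})\quad\text{and}\quad d\le N. \tag{10}$$

Apply Lemma 5 with $\mu_0=e^{-2L}$ to obtain $w$, $\mu$ and $\Sigma=\Sigma_w$. We say *most* $j$ for all but $o(M)$ indices. By (5) with all indicators equal to one, most $j$ satisfy $w(C_j)=(1+o(1))p$. For these indices define
$$D_j^+=w(\cdot\mid C_j),\qquad D_j^-=w(\cdot\mid\mathcal X\setminus C_j),\qquad D_j=\tfrac12(D_j^++D_j^-).$$
Then
$$D_j^+(x)=(1+o(1))\frac{w_x\mathbb 1[x\in C_j]}{p},\qquad\|D_j^--w\|_1=o(1),\qquad D_j^-\le2w. \tag{11}$$

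*Step 2: predictors of controlled norm.* We claim that for most $j$ there is a vector $f_j$ with
$$\|f_j\|^2=O\Big(\frac n{\mu d}\Big),\qquad D_j\{x:c_j(x)\langle f_j,\phi_x\rangle\le\eta\}\le0.43. \tag{12}$$

If $\mu=\mu_0$, apply $(\ast)$ to $(c_j,D_j)$ and take $f_j=f_{S,\lambda}/\kappa$. Lemma 4 gives $\|f_j\|^2\le e^L\le1/(\mu d)$, since $d\le N\le e^L$.

Otherwise (8) holds. On the support of $w$, define the unit vectors
$$e_x=(\Sigma+\mu I)^{-1/2}\phi_x/\sqrt{\ell(x)} .$$
The matrix $Q=\sum_xw_xe_xe_x^\top$ has trace one and satisfies $Q\preceq\frac2dI$. So $\|Q\|_F^2\le2/d$.

Apply Grothendieck's inequality with $\Xi_x=e_xe_x^\top$ and $E_{jx}=w_x(\mathbb 1[x\in C_j]/p-1)/M$. A sign vector is a difference of two indicators, so (5) in dimension one bounds the right side by $4\varepsilon_1=o(d^{-1/2})$. Together with (11) and Markov's inequality, this shows that most $j$ satisfy
$$\big\|\mathbb E_{x\sim D_j}e_xe_x^\top\big\|_F^2\le9/d. \tag{13}$$

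Fix such a $j$ and draw $z_1,\dots,z_m\sim D_j$ independently. Each of the following two events has probability $1-o(1)$.

(A) The Gram matrix $\Gamma$ of the vectors $e_{z_i}$ has at least $0.999m$ eigenvalues that are at least $1/2$. Indeed, (13) gives $\mathbb E\|\Gamma-I\|_F^2\le9m^2/d=o(m)$.

(B) For every set of $n$ indices and every $f$ in the span of the corresponding $\phi_{z_i}$, the $D_j$-probability of $\{x:c_j(x)\langle f,\phi_x\rangle\le\eta\}$ is within $0.01$ of its frequency among the other $m-n$ points. This is a compression argument [18]. Given the $n$ chosen points, these sets have VC dimension at most $n+1$, and the other points are independent. The VC inequality and a union bound over at most $m^n$ index sets give failure probability $\exp(O(n\ln N)-\Omega(n\ln^2N))$.

Fix points for which both events hold. Let $\Pi$ be the projection onto the eigenvectors in (A), so that $\Gamma\succeq\Pi/2$. Restricted invertibility with $\theta=0.999$ gives a set $\mathcal I$ of at least $0.99m$ indices with
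$$\Gamma_{\mathcal I\mathcal I}\succeq10^{-7}I .$$
In particular, the points $z_i$, $i\in\mathcal I$, are distinct.

Apply $(\ast)$ to $c_j$ and the uniform distribution on these points. This gives $S$ and $\lambda$, and we put $f_j=f_{S,\lambda}/\kappa$. The sample contains at most $n$ distinct points, all indexed by $\mathcal I$. Hence there is a vector $h$ with $\|h\|^2\le10^7n$ and $\langle h,e_x\rangle=c_j(x)$ on $S$. Put
$$g=\sqrt{2/d}\,(\Sigma+\mu I)^{-1/2}h .$$
By (8), $c_j(x)\langle g,\phi_x\rangle=\sqrt{2\ell(x)/d}\ge1$ on $S$. Lemma 4 then gives $\|f_j\|^2\le\|g\|^2=O(n/(\mu d))$.

At most $0.41m$ of the points $z_i$ satisfy $c_j(z_i)\langle f_j,\phi_{z_i}\rangle\le\eta$. By (B), the probability in (12) is at most $0.41m/(m-n)+0.01\le0.43$. This proves the claim.

Call an index *good* if (11) and (12) hold, and put $f_j=0$ for the others.

*Step 3: reduction to low dimension.* Let $W$ be the span of the eigenvectors of $\Sigma$ whose eigenvalues exceed $\mu$. Write $\phi_x=\phi_x'+\phi_x''$ with $\phi_x'\in W$ and $\phi_x''\perp W$. By (7),
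$$\dim W\le2d,\qquad\sum_xw_x\|\phi_x''\|^2\le2\mu d .$$
Thus the set $\mathcal B=\{x:\|\phi_x''\|^2>\mu d\sqrt{\ln N}\}$ has $w(\mathcal B)=o(1)$. By (5) and (11), the average of $D_j(\mathcal B)$ over the good indices is also $o(1)$.

Let $R$ be a $d'\times N$ matrix of independent $\mathcal N(0,1/d')$ entries, and put
$$\tilde f_j(x)=\langle f_j,\phi_x'\rangle+\langle Rf_j,R\phi_x''\rangle .$$
This has mean $\langle f_j,\phi_x\rangle$ and variance at most $2\|f_j\|^2\|\phi_x''\|^2/d'$. For $x\notin\mathcal B$, (12) and Chebyshev's inequality bound the probability of a deviation of at least $\eta$ by
$$O\Big(\frac{n\sqrt{\ln N}}{\eta^2d'}\Big)=o(1).$$

Let $h_j=\mathbb 1[\tilde f_j>0]$, viewed as a prediction of membership in $C_j$. By (12), there is a choice of $R$ for which the classification error of $h_j$ under $D_j$, averaged over the good indices, is at most $0.43+o(1)$.

On the other hand, this error equals
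$$\tfrac12-\tfrac12\big(\mathbb E_{D_j^+}h_j-\mathbb E_{D_j^-}h_j\big).$$
The matrix $(\tilde f_j(x))$ has rank at most $2d+d'$. So (5), (10) and (11) show that the average error is at least $\frac12-o(1)$. This contradiction completes the proof. ∎

**Remark:** The kernel $G$ may depend on the class and on $n$ and $L$, and $\lambda$ may depend on the task and the sample. The kernel must be fixed before the task is chosen, so sample-dependent spectrum modifications are not covered. Comparison with Proposition 1(a) shows that the kernel (6) is indeed indefinite for large $N$.

**Remark:** Theorem 1 allows $\eta$ to be polynomially small in $N$. Multiplying the KLR scores by a small power of $N$ therefore does not remove the polynomial gap. The theorem does not cover $\eta=0$.

## V. A Matching Positive Definite Kernel

By Proposition 1(b), if all stationary points of IKLR at parameter $\lambda_0$ learn $\mathcal C$ to expected error below $1/5$ for large samples, then $\gamma(K,\mathcal C)\ge\lambda_0$. This section shows that every such class can be learned by a PD kernel at essentially the cost in Theorem 1. The construction splits the domain into blocks, places the blocks at geometrically decreasing scales, and adds a PD correction inside each block.

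**Theorem 2.** Let $\gamma=\gamma(K,\mathcal C)>0$ and $L\ge40\ln(2N/\gamma)$. There is a PD kernel $G$ bounded by one, depending only on $K$ and $L$, such that $f=f_{S,\lambda}$ with $\lambda=e^{-L}$ satisfies, for every task and every $n$,
$$\mathbb E\max\{\mathcal E(f),\mathcal R_{1/4}(f)\}\le2e^{-L/8}+\frac{91}{\gamma}\sqrt{\frac{\ln4n}{n}}+\frac{88\,(1+16N/L)^{1/4}}{\sqrt{\gamma n}} .$$

*Proof.* Split $\mathcal X$ into $T=\lfloor L/8\rfloor$ possibly empty blocks of size at most $b=\lceil N/T\rceil\le1+16N/L$. Let $t(x)\in\{1,\dots,T\}$ be the block of $x$, and let $K_{ts}$ denote the blocks of $K$. Let $P$ be block diagonal with
$$P_{tt}=\sum_s2^{-|t-s|}(K_{ts}K_{ts}^\top)^{1/2}.$$
Each square root has diagonal at most $\sqrt b$, so $P$ has diagonal at most $3\sqrt b$.

For any $v\in\mathbb R^{\mathcal X}$, the singular value decomposition gives
$$2|v_t^\top K_{ts}v_s|\le v_t^\top(K_{ts}K_{ts}^\top)^{1/2}v_t+v_s^\top(K_{st}K_{st}^\top)^{1/2}v_s .$$
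Summing these inequalities, we obtain
$$\sum_{t,s}2^{-|t-s|}\,|v_t^\top K_{ts}v_s|\le v^\top Pv. \tag{14}$$

Define
$$G(x,z)=\frac{4^{-\max\{t(x),t(z)\}}}{4\sqrt b}\,(K+P)(x,z).$$
Since $4^{-\max\{t,s\}}=2^{-t}2^{-s}2^{-|t-s|}$, inequality (14) shows that $G$ is PD. Its diagonal is at most one.

Now put
$$a_i=\frac{4^{-t(x_i)}\beta_i}{4\sqrt b\,n\lambda},\qquad A=\sum_ia_i,\qquad v_x=\sum_{i:x_i=x}y_ia_i,$$
and let $B(x,z)=4^{-\max\{t(z)-t(x),0\}}K(x,z)$. By (1),
$$f=\sum_iy_ia_iB(x_i,\cdot)+Pv .$$
The symmetric part of $B$ has entries $\frac12(1+4^{-|t(x)-t(z)|})K(x,z)$. Definition 1 and (14) therefore give
$$\sum_ia_iu_i=v^\top Bv+v^\top Pv\ge\tfrac12\gamma A^2+\tfrac12v^\top Pv .$$

On the left side, the terms with $u_i\le L$ contribute at most $AL$. Each other term is at most $u_ie^{-u_i}/(n\lambda)\le L/n$. Thus $\gamma A^2+v^\top Pv\le2L(A+1)$. As $\gamma\le1$, this implies
$$A\le4L/\gamma,\qquad v^\top Pv\le10L^2/\gamma .$$

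The assumption on $L$ now yields
$$\bar\beta\le4^{T+1}\sqrt b\,\lambda A\le\frac{16\sqrt N}{\gamma}\,4^{L/8}Le^{-L}\le e^{-L/2}.$$
So $\kappa\ge L/2$. Apply Lemma 1 with $\kappa_0=L/2$, $\ell_1$ radius $8/\gamma$, $H^2=40/\gamma$ and $\pi=3\sqrt b$. Since $e^{-L/8}\le1/32$, the stated bound follows. ∎

Let $n^*(\mathcal C,L)$ be the least $n$ for which some PD kernel bounded by one and some $\lambda\ge e^{-L}$ achieve $\mathbb E\,\mathcal R_{1/4}(f_{S,\lambda})\le1/10$ on every task. Theorems 1 and 2 and Lemma 3 combine as follows.

**Corollary 1.** Let $\gamma(K,\mathcal C)\ge\gamma>0$ and $40\ln(2N/\gamma)\le L\le N$. Then
$$n^*(\mathcal C,L)=O_\gamma\big(\sqrt{N/L}\big).$$
For every $\zeta\in(0,1/2)$ there is $\gamma>0$ such that, for all large $N$, a single pair $(K,\mathcal C)$ with $\gamma(K,\mathcal C)\ge\gamma$ satisfies
$$n^*(\mathcal C,L)\ge\tfrac1{16}N^{-\zeta}\sqrt{N/L}$$
throughout this range of $L$. If $\mathcal R_{1/4}$ is replaced by $\mathcal E$, the upper bound is unchanged and the lower bound becomes $N^{1/2-\zeta}L^{-5/2}$.

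## VI. Conclusion

This paper compares IKLR with the best fixed, bounded PD kernel in noise-free, distribution-free learning on $N$ points. With a polynomially small regularization parameter, KLR can need $N^{1/2-\zeta}$ examples where IKLR needs a constant number, both for the margin error and for the probability assigned to the wrong label. The exponent $1/2$ cannot be increased for any class that all stationary points of IKLR learn at a constant regularization parameter.

For the margin error, weaker regularization closes the gap only at the rate $\sqrt{N/\ln(1/\lambda)}$, up to a factor $N^{\zeta}$. Matching the constant sample size of IKLR on the constructed class thus requires $\lambda\le\exp(-\Omega(N^{1-2\zeta}))$. Whether the same trade-off holds for the plain sign error remains open.
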